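# A Sharp Exponential Threshold for Continuous Intermediates in Unadjusted Discrete Langevin Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Unadjusted discrete Langevin samplers omit the Metropolis–Hastings step, so their guarantees rest on bounds for the stationary bias. The sampler cDULA of Li and Zhang (2026) precedes each discrete update, of stepsize $\alpha$, by a projected gradient step of size $\alpha_0$. We determine how small $\alpha_0$ must be in the worst case. We work on $\{0,1\}^d$, with projection onto $[0,1]^d$ and quadratic energies with polynomially bounded coefficients. The threshold for $\rho=\alpha_0(1+1/\alpha)$ is $2^{-d+o(d)}$. Below it, the intermediate barely changes the stationary law. Above it, there is a target on which cDULA has total variation bias at least $1-e^{-d}$, while the sampler without the intermediate has bias at most $e^{-d}$ for every $\alpha$. If the projection is removed, inverse-polynomial $\rho$ suffices. The same exponential threshold governs the tolerance to non-quadratic terms. Our examples are slowly mixing, low-temperature models in which the projection drives a counter through $2^{d-o(d)}$ states.

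## 1. Introduction

Gradient-based samplers for discrete distributions use a smooth extension of the energy to update many coordinates at once. The discrete unadjusted Langevin algorithm (DULA) of Zhang et al. (2022) is the basic example. It converges to a perturbation of the target. For quadratic energies this perturbation is explicit and vanishes quickly with the stepsize $\alpha$.

Li and Zhang (2026) insert a *continuous intermediate* before each update. They take a gradient step of size $\alpha_0$, project it onto the solid cube, and build the proposal there. Their Theorem 1 asserts that the resulting sampler, cDULA, is reversible and has small bias on log-quadratic targets when $\alpha$ is small and $\alpha_0=o(\alpha)$. Their Theorem 2 treats energies whose gradient is within $\epsilon$ of a linear map, with an unspecified constant. One would like both guarantees to hold when $\alpha_0/\alpha$ and $\epsilon$ are merely inverse-polynomial in the dimension.

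We show that neither does, and we find the exact exponent. The projection breaks detailed balance slightly. A quadratic energy can make this small error act exponentially many times in the same direction.

Our contributions are the following. All of them concern $\{0,1\}^d$ and polynomially bounded coefficients.

- **A sharp threshold.** The worst-case threshold for $\alpha_0(1+1/\alpha)$ is $2^{-d+o(d)}$ (Proposition 3 and Theorem 4). One positive definite example works for all stepsizes above the threshold. Without the projection, inverse-polynomial values are safe.
- **Ising energies.** For inverse-polynomially small $\alpha$, the same failure occurs with zero diagonal, the usual extension of an Ising model (Theorem 5).
- **Near-quadratic energies.** The worst-case tolerance in $\epsilon$ is also $2^{-d+o(d)}$, already for DULA (Proposition 3 and Theorem 6).
- **A long valley.** We construct a quadratic function whose minimizers have a connected component of diameter $2^{d-o(d)}$ under single flips (Lemma 1).

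These are statements about stationary laws. They do not concern the Metropolis-adjusted samplers.

## 2. Preliminaries

The target is $\pi(\theta)\propto e^{U(\theta)}$ on $\Theta=\{0,1\}^d$, where $U$ is differentiable on $\mathbb R^d$. A quadratic $\theta^\top W\theta+b^\top\theta$, with $W$ symmetric, is *$L$-bounded* if $L\ge1$ and all entries of $W$ and $b$ have absolute value at most $L$. We ignore additive constants in energies.

**Samplers with Continuous Intermediates.** Let $K=[0,1]^d$, $\alpha>0$ and $\alpha_0\ge0$. From $\theta$, cDULA computes
$$\theta^c=\mathrm{Proj}_K\big(\theta+\tfrac{\alpha_0}{2}\nabla U(\theta)\big)$$
and moves to $\theta'\in\Theta$ with probability proportional to
$$\exp\Big(-\tfrac1{2\alpha}\big\|\theta'-\theta^c-\tfrac\alpha2\nabla U(\theta^c)\big\|^2\Big).$$
All transition probabilities are positive, so there is a unique stationary law $\pi_{\alpha,\alpha_0}$. DULA is the case $\alpha_0=0$. We write
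$$h=e^{-1/(2\alpha)},\qquad \rho=\alpha_0(1+1/\alpha).$$

**Flip Odds.** Put $s_i=1-2\theta_i$, $\Delta_i=s_i\partial_iU(\theta)$ and $u_i=\min\{1,\alpha_0\Delta_i^+/2\}$. Then $\theta^c_i=\theta_i+s_iu_i$. The coordinates flip independently, coordinate $i$ with probability $o_i/(1+o_i)$, where
$$o_i=h\exp\big(\tfrac12s_i\partial_iU(\theta^c)+u_i/\alpha\big).\tag{1}$$

**The Stationary Law of DULA.** For quadratic $U$,
$$U(\theta')-U(\theta)=\tfrac12\big(\nabla U(\theta)+\nabla U(\theta')\big)^\top(\theta'-\theta).$$
This identity gives detailed balance for DULA with respect to
$$\pi_{\alpha,0}(\theta)\propto\pi(\theta)\prod_i\big(1+he^{\Delta_i/2}\big),\tag{2}$$
as shown by Zhang et al. (2022).

## 3. A Ratchet via Continuous Intermediates

### 3.1. The Effect of the Projection

The positive part in $u_i$ comes from the projection. It makes the intermediate respond to uphill directions only. Around a cycle of states, the product of forward transition probabilities can then differ slightly from the product of backward ones.

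To magnify this discrepancy, we make three spins run through one pattern repeatedly, and we let the other spins count the repetitions. Each repetition tilts the stationary law a little toward larger counts. After enough repetitions, the tilt outweighs the energy.

### 3.2. A Valley of Nearly Maximal Length

Regard $\{0,1\}^n$ as a graph whose edges are single flips. A *pass* consists of five consecutive states of a path that agree outside the first three coordinates and read
$$100,\quad110,\quad010,\quad011,\quad001$$
on those coordinates, in this order.

**Lemma 1.** *There is an absolute constant $C_0$ such that the following holds for all large $n$. There is a multilinear quadratic $E:\{0,1\}^n\to\mathbb Z_{\ge0}$ with coefficients of absolute value at most $A=n^{C_0}$, a connected component $S$ of $\{E=0\}$, and a simple path $x^0,\dots,x^N$ in $S$, such that:*

1. *The subgraph induced by $S$ is a tree.*
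2. *The path contains $P\ge2^{\,n-C_0n\log\log n/\sqrt{\log n}}$ passes, and any $C_0n$ consecutive steps contain a pass.*
3. *Every state of the path with $x_2=1$ lies in a pass. Both endpoints read $000$.*
4. *For some $\kappa\ge1$, changing the first three coordinates of any state of a pass to $000$ gives $E=2\kappa$, and changing them to $111$ gives $E=3\kappa$.*

Almost every spin must carry a full bit of the counter, so we cannot protect the bits by copying them. The proof in Appendix B locks them with a few shared row and column sums.

### 3.3. Accumulation Along the Valley

The next lemma turns approximate transition rates along the path into a bound on the stationary mass at its start. It needs no information about transitions out of states outside $S$.

**Lemma 2.** *Let $X,X'$ be random points of $\{0,1\}^n$ with the same law $\nu$. Let $\bar h,\tau,c_t^+,c_t^-$ be positive numbers such that, for $0\le t<N$,*
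$$\Pr(X=x^t,X'=x^{t+1})\ge\bar h\big(\nu(x^t)c_t^+-\tau\big),$$
$$\Pr(X=x^{t+1},X'=x^t)\le\bar h\big(\nu(x^{t+1})c_t^-+\tau\big).$$
*Suppose that the event "$X\in S$, and $X'$ is neither $X$ nor a neighbor of $X$ in $S$" has probability at most $\bar h\tau$. Then, with $\mu_t=\prod_{j<t}c_j^+/c_j^-$,*
$$\nu(x^0)\le\frac1{\mu_N}+3\tau\sum_{t<N}\frac1{\mu_tc_t^+}.$$

We always use the following consequence, valid for $n\le d$, $B\ge d^3$ and large $d$:
$$\tau=e^{-B/4},\quad\min_t\mu_tc_t^+\ge e^{-B/8},\quad\mu_N\ge e^{3d}\quad\Longrightarrow\quad\nu(x^0)\le e^{-2d}.\tag{3}$$

## 4. Theoretical Analysis

In this section $C$ is a sufficiently large absolute constant, and
$$\delta_d=2^{-d+Cd\log\log d/\sqrt{\log d}}=2^{-d+o(d)}.$$

### 4.1. Upper Bounds

A superscript indicates the energy that the sampler uses.

**Proposition 3.** *Let $V$ be an $L$-bounded quadratic.*

*(i) If $\|\nabla U-\nabla V\|_1\le\epsilon\le1$ on $K$, then*
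$$\|\pi^U_{\alpha,\alpha_0}-\pi^V_{\alpha,0}\|_{\rm TV}\le2^d\big(\epsilon+4d^3L^2\rho\big).$$

*(ii) If $U=V$ and the projection is omitted, then the chain is reversible, and its stationary law is within $4d^3L^2\rho$ of $\pi^V_{\alpha,0}$ in total variation.*

Part (i) applies a standard perturbation argument (O'Cinneide, 1993), which pays for the number of states and ignores the structure of the sampler. The theorems below show that this loss is real.

### 4.2. The Log-Quadratic Case

**Theorem 4.** *For every large $d$ there is a $d^C$-bounded quadratic energy, with $W$ positive definite, such that for every $\alpha>0$:*

*(i) $\|\pi_{\alpha,0}-\pi\|_{\rm TV}\le e^{-d}$;*

*(ii) $\|\pi_{\alpha,\alpha_0}-\pi\|_{\rm TV}\ge1-e^{-d}$ for every $\alpha_0$ with $\rho\ge\delta_d$.*

Together with Proposition 3, this locates the threshold at $2^{-d+o(d)}$. For example, at $\rho=2^{-d/2}$, both DULA and the unprojected sampler have exponentially small bias on this target. The stationary law of cDULA is almost disjoint from it.

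Theorem 1 of Li and Zhang (2026) therefore cannot hold as stated for their algorithm. Take $\alpha=d^{-C'}$ with $C'$ large, and $\alpha_0=\alpha\delta_d$. Their bound is $e^{-1/(2\alpha)}$ times a factor $e^{\mathrm{poly}(d)}$ whose degree does not depend on $C'$. It tends to zero, while the bias tends to one. The chain is also irreversible for every $\alpha_0>0$ (Appendix E). Their proof works with the unprojected intermediate. Their qualitative conclusion survives: for a fixed quadratic energy, Proposition 3 and (2) give convergence to $\pi$ as $\alpha,\alpha_0/\alpha\to0$.

The example in Theorem 4 uses a large diagonal. For small stepsizes, no diagonal is needed.

**Theorem 5.** *For every large $d$ there is a $d^C$-bounded quadratic energy, with $W_{ii}=0$ for all $i$, such that whenever $\delta_d\le\alpha_0\le\alpha\le d^{-C}$,*
$$\|\pi_{\alpha,0}-\pi\|_{\rm TV}\le e^{-d}\qquad\text{and}\qquad\|\pi_{\alpha,\alpha_0}-\pi\|_{\rm TV}\ge1-e^{-d}.$$

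### 4.3. Extension to Near-Quadratic Energies

**Theorem 6.** *For every large $d$ there is a $d^C$-bounded quadratic $V$ with the following property. For $\delta_d\le\epsilon\le1$, let*
$$U(\theta)=V(\theta)+\tfrac\epsilon2\,\theta_1\theta_2(1-\theta_2)(1-2\theta_2).$$
*Then $U$ and $V$ define the same target $\pi$, and $\|\nabla U-\nabla V\|_1\le\epsilon$ on $K$. For all $\alpha>0$ and $\alpha_0\ge0$,*
$$\|\pi^V_{\alpha,\alpha_0}-\pi\|_{\rm TV}\le e^{-d}\qquad\text{and}\qquad\|\pi^U_{\alpha,\alpha_0}-\pi\|_{\rm TV}\ge1-e^{-d}.$$

The near-quadratic bounds of Zhang et al. (2022) and Li and Zhang (2026) contain an error term $2c_1(e^{c_2\epsilon}-1)$. Taking $\alpha$ small in Theorem 6 shows that $c_1$ must be at least $2^{d-o(d)}$ in the worst case when $c_2$ is polynomial. Proposition 3(i) gives the matching dependence on $\epsilon$.

## 5. Conclusions

For quadratic energies with polynomially bounded coefficients, the projection changes the safe size of the continuous step from inverse-polynomial to $2^{-d+o(d)}$. A better stationary guarantee must restrict the target further or change the algorithm, for example by removing the projection or adding a Metropolis–Hastings step.

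Our examples have couplings that grow with $d$, and they mix slowly. They do not contradict the good finite-time behavior reported for cDULA. We leave open whether superpolynomial amplification occurs at bounded degree and bounded coupling strength.

## A. Related Work

**Bias of Discrete Langevin Samplers.** A formula of the form (2) appears earlier for parallel Ising dynamics (Dai Pra et al., 2012). Bach and Saremi (2025) and Gissler et al. (2026) bound the Wasserstein bias of discrete Langevin samplers under weak interactions. Lin et al. (2026) bound perturbations of Gibbs samplers under strong spatial mixing. Our examples lie outside these regimes. We know of no earlier superpolynomial lower bound on the amplification of errors by a discrete Langevin sampler.

**Sensitivity of Stationary Laws.** The closest earlier result is due to Owen and Horowitz (2021). They obtain sensitivity exponential in $d$ on the hypercube, attaining the bound from the Markov chain tree theorem. Their rates are freely designed and violate detailed balance. Here the unperturbed chain is reversible, its energy is quadratic with polynomial coefficients, and in Theorems 4 and 5 the algorithm dictates the perturbation. Driving a reversible computation by a weak bias is the idea of Bennett's (1982) Brownian computer.

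**Long Paths in Discrete Landscapes.** Boolean formulas can have solution graphs of exponential diameter (Gopalan et al., 2009). Quadratic functions can force exponentially long local search (Papp, 2007; Kaznatcheev and Volgering, 2026). Our argument needs a flat valley with the optimal exponent that always traverses one gadget in the same direction. Lemma 1 supplies it.

## B. Proof of Lemma 1

**Alphabet.** Let $k=\lfloor(\frac12\log_2n)^{1/2}\rfloor$. A *line* of a $k\times k$ binary matrix $w$ is a row or a column. Let $\sigma(w)$ be the vector of its $2k$ line sums. By the pigeonhole principle, some vector $\sigma^*$ is attained by
$$Q\ge2^{k^2}/(k+1)^{2k}$$
matrices $w_0,\dots,w_{Q-1}$. They all have the same number $m$ of ones, and $2\le Q\le\sqrt n$.

**A reversible counter.** A tape has cells $1,\dots,J$, each holding one of these matrices. A head occupies a position in $\{0,\dots,J\}$ and has mode *carry* or *return*. The rules are:

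1. In carry mode, reading $w_{Q-1}$: write $w_0$ and move right.
2. In carry mode, reading $w_i$ with $i<Q-1$: write $w_{i+1}$, move left, and enter return mode.
3. In return mode, reading $w_0$: write $w_0$ and move left.
4. In return mode at position $0$: move right and enter carry mode.

A rule that would move the head past $J$ does not apply.

Each configuration has at most one successor. It also has at most one predecessor: the mode determines the previous head position, and the cell there, if any, determines the rule.

Start in return mode at position $0$, with all cells equal to $w_0$. The machine counts in base $Q$. It uses rule 4 exactly $Q^J$ times, with at most $2J$ steps between uses, and then halts. Hence the connected component of this configuration is a path.

**The controller.** Give position $0$ its own color, and give position $j\ge1$ the color $j\bmod3$. Any three consecutive positions have different colors. Split each rule into *instructions* according to the matrix read and the old and new colors. The two colors determine the direction of motion.

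We define a graph $G$ whose vertices are labeled by a vector of line sums and a color. It has one *hub* for each pair of a mode and a color, labeled by $\sigma^*$ and that color. Each instruction becomes a path from its old hub to its new hub, with fresh interior vertices.

For an instruction that rewrites $w$ as $w'$, use the following sequence of toggles of single entries:

- turn each zero of $w$ on and then off;
- transform $w$ into $w'$, alternately turning an entry on and an entry off;
- turn each zero of $w'$ on and then off.

The path has one *toggle edge* for each toggle, and its labels record the successive line sums. It ends with a *color edge*, which changes only the color.

The path for rule 4 has three *idle edges*, which leave the label unchanged, followed by a color edge. Write $e^*=vv'$ for the middle idle edge, in the forward direction. In total, $G$ has $O(Qk^2)$ vertices and edges.

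**Spins.** A *dial* is a list of spins intended to have the form $1\cdots10\cdots0$. On such patterns, every integer-valued function of the dial's position is affine in its spins, with integer coefficients. We use:

- $Jk^2$ spins for the tape matrices $y_1,\dots,y_J$;
- one dial for the head position $j\in\{0,\dots,J\}$;
- one dial $z_\ell\in\{0,\frac12,1,\dots,k\}$ for each line $\ell$;
- one spin $t_a$ for each vertex or edge $a$ of $G$, where $a$ is called *active* if $t_a=1$.

This takes $J(k^2+1)+O(\sqrt n\log n)$ spins. Choose $J$ maximal, and use the remaining spins as padding. Then
$$\log_2Q^J\ge n-O(n\log k/k).\tag{4}$$
Number the spins so that $(x_1,x_2,x_3)=(t_v,t_{e^*},t_{v'})$.

**The penalty.** Write $|t|=\sum_at_a$. Let $E_0$ be the sum of the following nonnegative terms:

- $(|t|-1)(|t|-2)$;
- $t_at_{a'}$ for each unordered pair of distinct elements, unless the pair is an edge and one of its endpoints;
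- $(1-\xi)\xi'$ for consecutive spins $\xi,\xi'$ of a dial;
- each padding spin.

Thus $E_0=0$ exactly when the dials are well formed, the padding is zero, and the active set is a vertex, an edge, or an edge with one endpoint.

Put
$$R=\sum_i\sigma(y_i)-(J-1)\sigma^*,\qquad D=2\sum_{\text{rows }\ell}z_\ell-2\sum_{\text{columns }\ell}z_\ell,$$
and let $|y_i|$ be the number of ones in $y_i$. We impose four further conditions.

**(a)** An active vertex requires $z$ and the head color to equal its label. An active edge requires each $z_\ell$ to lie between its values at the endpoints, and the head color to be the color of an endpoint.

**(b)** $R_\ell\in\{\lfloor z_\ell\rfloor,\lceil z_\ell\rceil\}$ for every line $\ell$.

**(c)** $|y_i|-m\in\{0,\mathbf 1_{j=i}\}$ for every cell $i$.

**(d)** $D\in\{0,1\}$.

Penalize (a) by the products of $t_a$ with the indicator that a given dial violates the requirement of $a$. Each of (b)–(d) says that an integer $Y$ belongs to $\{p,p'\}$, where $p,p'$ are integers and $|p-p'|\le1$. Penalize it by $(Y-p)(Y-p')$.

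Write all functions of a dial in their affine form. The sum $E_1$ of these penalties is then a quadratic with polynomially bounded integer coefficients. When $E_0=0$, each penalty is nonnegative and vanishes exactly when its condition holds.

Set $\kappa=1+\max|E_1|$ and $E=\kappa E_0+E_1$, reduced by $x_i^2=x_i$. Then $E\ge0$, and $E=0$ exactly when $E_0=0$ and (a)–(d) hold. A machine configuration is encoded by activating its hub and setting $z=\sigma^*$. Let $x^0$ encode the initial configuration, and let $S$ be its component in $\{E=0\}$.

**Moves within the zero set.** While a vertex is active, (a) freezes all dials and (b) freezes the tape. Call a state *resting* if its active set is a single vertex. From a resting state, the only moves activate an incident edge. The only way to continue is to deactivate the vertex. With the edge alone active, there are three cases.

*Idle edge.* The dials and the tape stay frozen.

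*Color edge.* Only the head can move. It can do so exactly when an adjacent position has the other color, and then only between these two positions. Condition (c) is no obstacle, because $R=\sigma^*$ and (c) force every cell to have $m$ ones.

*Toggle edge.* Suppose the edge toggles the entry in row $\ell$ and column $\ell'$. By (b), only that entry can flip, and by (c), only in the scanned cell. Measure $z_\ell$, $z_{\ell'}$ and $R_\ell$ relative to the smaller endpoint label. The offset of $R_{\ell'}$ equals that of $R_\ell$. Conditions (b) and (d) allow exactly the path
$$(0,0;0),\ (\tfrac12,0;0),\ (\tfrac12,\tfrac12;0),\ (\tfrac12,\tfrac12;1),\ (1,\tfrac12;1),\ (1,1;1).$$
The middle step flips the entry. It is available exactly when the entry has the value that the toggle requires. Condition (c) holds along it because the endpoint labels correspond to $m$ and $m+1$ ones.

In all three cases, an endpoint can be activated only when the dials match its label. So each edge at a resting state starts an unbranched path of at most nine flips. This path either stops or reaches a resting state at the other endpoint.

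**The component.** Interior vertices of $G$ have degree two. Hence entering an instruction from either end, at an encoded configuration, also starts an unbranched path.

The scanned matrix has $m$ ones. All zeros of $w$ can therefore be turned on only if it equals $w$. In the backward direction, the same test forces it to equal $w'$. Thus the path reaches the other hub exactly when the instruction can be applied in that direction, and it then performs the instruction.

It follows that $S$ is a subdivision of the machine's path, with dead-end paths attached. This proves part 1.

Follow the forward computation from $x^0$ until the last use of rule 4 is complete. Each use of rule 4 gives one pass, and $e^*$ is active at no other time. Consecutive passes are $O(Jk^2)=O(n)$ flips apart, and both endpoints are hub states. With (4), this proves parts 2 and 3.

Finally, change the first three coordinates in a pass. The pattern $000$ gives $E_0=2$, and $111$ gives $E_0=3$. In both cases $E_1=0$, because $v$ and $v'$ have the same label. This proves part 4. ∎

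## C. Proof of Lemma 2

Delete the edge $x^tx^{t+1}$ from the tree $S$, and let $S_t$ be the part containing $x^{t+1}$. Since $X$ and $X'$ have the same law, entering $S_t$ and leaving it are equally likely.

The move $x^t\to x^{t+1}$ is one way to enter. Every exit is either the reverse move or part of the exceptional event in the statement. Therefore
$$\nu(x^t)c_t^+\le\nu(x^{t+1})c_t^-+3\tau.$$
Divide by $\mu_tc_t^+=\mu_{t+1}c_t^-$, sum over $t$, and use $\nu(x^N)\le1$. ∎

## D. Proof of Proposition 3

**Part (i).** On $K$ we have $\|\nabla V\|_1\le3d^2L$, so $\|u\|_1\le2d^2L\alpha_0$. Let $o_i^0$ be the odds of DULA for $V$. By (1),
$$\sum_i|\log o_i-\log o_i^0|\le\frac\epsilon2+\Big(dL+\frac1\alpha\Big)\|u\|_1\le\eta:=\frac\epsilon2+2d^3L^2\rho.$$
The logarithms of $o/(1+o)$ and $1/(1+o)$ are $1$-Lipschitz in $\log o$. So corresponding transition probabilities differ by a factor of at most $e^\eta$.

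The Markov chain tree theorem states that the stationary mass of $\theta$ is proportional to the sum, over spanning trees directed toward $\theta$, of the product of their transition probabilities. Each tree has fewer than $2^d$ edges. Hence
$$\pi^U_{\alpha,\alpha_0}\ge e^{-2^{d+1}\eta}\,\pi^V_{\alpha,0}$$
pointwise, and the distance is at most $2^{d+1}\eta$.

**Part (ii).** Without projection, the proposal is centered at $T\theta+a$, where
$$T=(I+\alpha W)(I+\alpha_0W),\qquad a=\tfrac\alpha2b+\tfrac{\alpha_0}2(I+\alpha W)b.$$
Since $T$ is symmetric, the transition probability is proportional in $\theta'$ to the symmetric function
$$\exp\Big(\tfrac1\alpha\big[\theta'^\top T\theta+a^\top(\theta+\theta')-\tfrac12\|\theta\|^2-\tfrac12\|\theta'\|^2\big]\Big).$$
The chain is therefore reversible, with stationary law proportional to the row sums of this function. Its logarithm differs from the one at $\alpha_0=0$ by
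$$\alpha_0\big[\theta'^\top(\alpha^{-1}W+W^2)\theta+\tfrac12(\theta+\theta')^\top(\alpha^{-1}b+Wb)\big],$$
which has absolute value at most $2d^3L^2\rho$. Normalizing at most doubles this error. ∎

## E. Proof of Theorem 4

**The energy.** Apply Lemma 1 with $n=d-1$, and write $\theta=(x,\zeta)$ with $\zeta\in\{0,1\}$. Choose $C$ so that $P\delta_d\ge d^3$. Set
$$B=d^3,\qquad\Gamma=2dBA,\qquad\Lambda=10\Gamma.$$
Let $f(x)=2d\|x-x^0\|_1$, extended from the cube as an affine function. Define
$$U_0=-BE-f,\qquad g(x)=x_1+2x_2,$$
$$U(x,\zeta)=U_0(x)+\Lambda\sum_i(x_i^2-x_i)+\zeta g(x)+2(\zeta^2-\zeta).$$
The matrix $W$ has positive diagonal and is strictly diagonally dominant, so it is positive definite.

For neighbors $x,y$ we have $|U_0(y)-U_0(x)|\le\Gamma-3$. Hence $\Delta_i<0$ for every spin of $x$, and the projection keeps these spins fixed. By (1), the flip from $x$ to $y$ has odds
$$\bar h\exp\Big(\tfrac12\big[U_0(y)-U_0(x)+\zeta^c(g(y)-g(x))\big]\Big),\qquad\bar h=he^{-\Lambda/2}.\tag{5}$$
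These odds sum to at most $\beta=d\bar he^\Gamma$.

The intermediate moves $\zeta$ only when $\zeta=0$ and $g=3$. In that case $\zeta^c=u:=\min\{1,\alpha_0/2\}$. With $\gamma=u(2+1/\alpha)$, the odds of flipping $\zeta$ are
$$o_{01}=he^{g/2-1+\gamma\mathbf 1_{g=3}},\qquad o_{10}=he^{-g/2-1}.\tag{6}$$

**The target and DULA.** Since $f\ge2d$ away from $x^0$, we have $\pi(x\ne x^0)=O(2^de^{-2d})$. The product in (2) lies between $1$ and $3e^\beta$. At $x^0$ we have $g=0$, so its two values differ by a factor of at most $e^\beta$. Thus DULA has bias $O(2^de^{-2d}+\beta)$, which proves (i).

**Averaging over $\zeta$.** Run cDULA in stationarity. Write $\tilde\nu$ for its law and $\nu$ for the marginal law of $x$. Let $p_{01},p_{10}$ be the probabilities corresponding to (6), and let $p_g$ be the stationary law of this two-state chain.

Some spin of $x$ flips with probability at most $\beta$ from every state. Stationarity at $(x,1)$ therefore gives
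$$|\tilde\nu(x,0)p_{01}-\tilde\nu(x,1)p_{10}|\le\beta.$$
Since $p_{10}\ge h/25$,
$$|\tilde\nu(x,\zeta)-\nu(x)p_{g(x)}(\zeta)|\le25\beta/h.$$

For neighbors $x,y$, define
$$\Psi(g,a)=\mathbb E_{\zeta\sim p_g}e^{a\zeta^c/2},\qquad c(x,y)=e^{(U_0(y)-U_0(x))/2}\,\Psi\big(g(x),g(y)-g(x)\big).$$
Let $X,X'$ be the $x$-parts of consecutive states. By (5),
$$\big|\bar h^{-1}\Pr(X=x,X'=y)-\nu(x)c(x,y)\big|\le e^\Gamma(50\beta/h+\beta)\le51de^{-3\Gamma}.$$

A neighbor of $S$ outside $S$ has $E\ge1$. So a single flip out of $S$ has odds at most $\bar he^{-B/2+d+1}$. Two or more spins of $x$ flip with probability at most $\beta^2\le\bar hd^2e^{-3\Gamma}$. Lemma 2 therefore applies with
$$\tau=e^{-B/4},\qquad c_t^+=c(x^t,x^{t+1}),\qquad c_t^-=c(x^{t+1},x^t).$$

**The gain from one pass.** Let $\Psi_0$ denote $\Psi$ at $\alpha_0=0$. Put $h'=h/e$ and $Z(g)=1+2h'e^{g/2}+e^g$. From (6),
$$Z(g)\Psi_0(g,g'-g)=1+h'e^{g/2}+h'e^{g'/2}+e^{(g+g')/2}.$$
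This is symmetric in $g$ and $g'$, so the ratios of $\Psi_0$ telescope along the path.

Moreover, $\Psi=\Psi_0$ unless $g=3$. On the path, $g=3$ occurs once per pass, preceded by $g=1$ and followed by $g=2$. Both endpoints have $g=0$. Hence
$$\log\mu_N=-f(x^N)+P\mathcal A,\qquad\mathcal A=\log\frac{\Psi(3,-1)}{\Psi(3,-2)}-\log\frac{\Psi_0(3,-1)}{\Psi_0(3,-2)}.\tag{7}$$

Let $\omega=p_3(1)/p_3(0)$, and let $\omega_0\in[1,e^3]$ be its value at $\alpha_0=0$. Then
$$\frac{\Psi(3,-1)}{\Psi(3,-2)}=\frac{e^{-u/2}+\omega e^{-1/2}}{e^{-u}+\omega e^{-1}}.$$
This is the mean of $e^{u/2}$ and $e^{1/2}$ with weights $e^{-u}$ and $\omega/e$. For fixed $\omega$ it is therefore nondecreasing in $u\in[0,1]$. It follows that
$$\mathcal A\ge\varphi(\omega)-\varphi(\omega_0),\qquad\varphi(\omega)=\log\frac{1+\omega e^{-1/2}}{1+\omega e^{-1}}.$$

The function $\varphi$ is increasing, and its derivative is bounded below on $[1,2e^3]$. With $o=he^{1/2}<2$, (6) gives
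$$\frac\omega{\omega_0}=\frac{1+o}{e^{-\gamma}+o}\ge1+\frac{1-e^{-\gamma}}3.$$
Since $\gamma\ge\min\{2,\rho/2\}$, we obtain $\mathcal A\ge c_0\min\{1,\rho\}$ for an absolute constant $c_0>0$.

**Conclusion.** If $\rho\ge\delta_d$, then (7) gives $\log\mu_N\ge-2d^2+c_0d^3\ge3d$.

For intermediate $t$, use the same telescoping, together with $Z(g)\ge Z(0)$ and $\mathcal A\ge0$. All values of $\Psi$ and $\Psi_0$ that occur lie in $[1/e,e]$, so an unfinished pass costs at most a factor $e^2$. Thus $\mu_t\ge e^{-2d^2-2}$ and $c_t^+\ge e^{-d-1}$.

Now (3) gives $\nu(x^0)\le e^{-2d}$. Comparison with $\pi(x=x^0)$ proves (ii). ∎

**Irreversibility.** Fix the other spins and consider the four-cycle through $(100,0)$, $(110,0)$, $(110,1)$, $(100,1)$. By (5) and (6), the ratio of its forward and backward probabilities is $e^{\gamma+u}$. This exceeds one for every $\alpha_0>0$.

## F. Proof of Theorem 5

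**The energy.** Apply Lemma 1 with $n=d$, and define $f$ as in Appendix E. Set $M=d^4A$, $B=dM$, and
$$U=-BE-f-Mx_2(1-x_3).$$
This energy is multilinear, so $\Delta_i$ is the exact energy change from flipping $i$.

Choose $C$ so that $P\delta_d\ge1$, and so that $\alpha\le d^{-C}$ implies $h\le e^{-2dBA}$ and $4\alpha dBAM\le1$. The product in (2) is then at most $2$. Also $U(x)\le U(x^0)-2d$ for $x\ne x^0$. So both $\pi$ and $\pi_{\alpha,0}$ give mass $1-O(2^de^{-2d})$ to $x^0$, which proves the first claim.

**The rates.** Let $H_{ij}=2s_is_jW_{ij}$. This is the second difference of $U$ under flips of $i\ne j$. We have $H_{ii}=0$ and $|H_{ij}|\le2BA$.

At a state of $S$, flips within $S$ have $|\Delta_j|\le M+2d$, and flips out of $S$ have $\Delta_j\le-B+M+2d$. Thus $u_j=\alpha_0\Delta_j^+/2$. With $r=\alpha_0/\alpha\le1$, (1) becomes
$$o_i=h\exp\Big(\frac{\Delta_i}2+\frac{r\Delta_i^+}2+\frac{\alpha_0}4\phi_i\Big),\qquad\phi_i=\sum_jH_{ij}\Delta_j^+,\qquad\alpha_0|\phi_i|\le1.$$

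All these odds are at most $he^{2M}$, and those for flips out of $S$ are at most $he^{-B/2+M}$. The probability of flipping exactly $i$ differs from $o_i$ by at most $dh^2e^{4M}$. Multiple flips have probability at most $(dhe^{2M})^2$.

So Lemma 2 applies to consecutive stationary states, with $\bar h=h$, $\tau=e^{-B/4}$, and rates $o_i/h$. If step $t$ flips coordinate $i$, then
$$\log\frac{c_t^+}{c_t^-}=\Big(1+\frac r2\Big)\big(U(x^{t+1})-U(x^t)\big)+\frac{\alpha_0}4F_t,\qquad F_t=\phi_i(x^t)-\phi_i(x^{t+1}).\tag{8}$$

**The gain from one pass.** By parts 3 and 4 of Lemma 1, only two kinds of flips from the path stay in $S$ and change $x_2(1-x_3)$ from one to zero. They are the flip of coordinate $2$ at $110$ and the flip of coordinate $3$ at $010$.

For these flips, $\Delta_j^+$ is within $2d$ of $M$. For all other flips from the path, it is at most $2d$. Replacing these values by $M$ and $0$ changes each $F_t$ by at most $8d^2BA$.

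After this replacement, $F_t$ vanishes except at the step $110\to010$, because $H_{22}=H_{33}=0$. At that step, part 4 of Lemma 1 gives
$$F_t=M\big(H_{12}(110)-H_{13}(010)\big)=M(-2\kappa B+3\kappa B)\ge BM.$$

Any $C_0d$ consecutive steps contain a pass, and their total error is at most $8C_0d^3BA=o(BM)$. For large $d$, the original $F_t$ therefore satisfy
$$\sum_{j<t}F_j\ge-BM\quad\text{for all }t,\qquad\sum_{j<N}F_j\ge PBM/2.$$

**Conclusion.** Along the path, $|U(x^t)-U(x^0)|\le2M$. Summing (8) gives $\mu_t\ge e^{-3M-1}$, and we also have $c_t^+\ge e^{-M}$. Since $\alpha_0P\ge1$,
$$\log\mu_N\ge-3M+BM/8\ge3d.$$
By (3), $\pi_{\alpha,\alpha_0}(x^0)\le e^{-2d}$, which proves the second claim. ∎

## G. Proof of Theorem 6

Apply Lemma 1 with $n=d$, and define $B,\Gamma,\Lambda,f,U_0,\bar h$ as in Appendix E. Let
$$V=U_0+\Lambda\sum_i(x_i^2-x_i),\qquad\psi=x_1x_2(1-x_2)(1-2x_2).$$
The function $\psi$ vanishes on $\Theta$, so $U=V+\epsilon\psi/2$ has the same target as $V$. On $K$, both nonzero partial derivatives of $\psi$ have absolute value at most one. This gives the gradient bound. On $\Theta$, we have $\partial_1\psi=0$ and $\partial_2\psi=x_1$.

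For both energies, every $\Delta_i$ is negative. Thus $\theta^c=\theta$, and cDULA coincides with DULA. For $V$, the product in (2) is at most $2$. Hence both $\pi$ and $\pi^V_{\alpha,\alpha_0}$ give mass $1-O(2^de^{-2d})$ to $x^0$, which proves the first bias claim.

For $U$, the flip from $x$ to $y$ has odds $\bar h\,c(x,y)$, where
$$c(x,y)=\exp\Big(\tfrac12\big[U_0(y)-U_0(x)\big]+\tfrac\epsilon4x_1(y_2-x_2)\Big).$$
The bounds on multiple flips and on exits from $S$ are those of Appendix E. So Lemma 2 applies with these rates and $\tau=e^{-B/4}$.

On the path, the extra term contributes only at the step $100\to110$, where it adds $\epsilon/2$ to $\log(c_t^+/c_t^-)$. Therefore $\mu_t\ge e^{-2d^2}$, $c_t^+\ge e^{-d}$, and
$$\log\mu_N\ge-2d^2+P\epsilon/2\ge3d.$$
By (3), $\pi^U_{\alpha,\alpha_0}(x^0)\le e^{-2d}$, which proves the second bias claim. ∎
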